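# Iterated Retrieval-Guided Fine-Tuning as a Growth Process: Maximal Drift and Finite-Time Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lad and Hao's model of retrieval-guided fine-tuning (RAG-FT), one retrieves the dataset whose least-squares estimate is nearest to the query's and refits on the pooled data. We ask what happens when the refitted model is used to retrieve again. For $K\to\infty$ random tasks in any fixed dimension $d$, we prove that the first $t=o(K)$ retrieved estimates fill a ball. When $t\gg K^{2/(d+2)}$, the query lies on the *boundary* of this ball, however weak the nonzero gradient that drives the drift. Below this threshold, the drift can take any direction. We then show that the process forgets its query completely while a positive fraction of the corpus remains unused, and we compute the exact forgetting time for Gaussian tasks. With equal target and task sample sizes, this time is essentially uniformly distributed. Moreover, after reading a fraction $\alpha$ of the corpus, the process misses the target's own dataset with probability at least $(1-\alpha)/2$ in the large-sample limit. One-shot retrieval misses it with probability tending to zero.

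## 1 Introduction

RAG-FT adapts a model to a target task by adding retrieved data to its training set. Lad and Hao [1] analyze it in multi-task linear regression. Their retriever compares per-task ordinary least squares (OLS) estimates with the estimate from the target data, and their learner refits by OLS on the pool. They list the restriction to one retrieval step among their limitations.

In this model, fine-tuning outputs the same kind of object that the retriever takes as input: an estimate of the target parameter. Pooling is meant to improve that estimate, so it is natural to use it as the next query. **Does this loop stay near the target, and if not, where does it go?**

One might expect little movement. The $j$th dataset has weight about $1/j$, earlier datasets are never discarded, and candidates lie on every side. We show that the estimate nevertheless moves as fast as the geometry permits.

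**Contributions.** We keep the Gaussian design, nearest-estimator rule and pooled estimator of [1], with fixed sample sizes.

(i) We prove a shape theorem and an exact drift law. If the $t$ nearest datasets occupy radius $R_t$, iteration turns a systematic displacement of order $R_t^2$ into one of length $(1+o(1))R_t$. We locate the threshold in $t$ at which its direction becomes deterministic (Theorem 1).

(ii) For every task distribution with enough moments, the limiting retrieved region becomes independent of the query before the corpus is exhausted (Theorem 2).

(iii) For Gaussian tasks we identify the forgetting time exactly (Theorem 3), and derive consequences for risk and retrieval failure (Corollary 1).

## 2 Related work

Query drift is a familiar empirical problem in relevance feedback [2] and bootstrapping [3]. The closest theoretical account we know is that of Komachi et al. [4]. They reduce a simplified bootstrapping algorithm to a linear power iteration, whose ranking becomes independent of the seed as the number of iterations tends to infinity. Our process makes irreversible nearest-neighbor choices and forgets at a finite time. Growing a group around its running centroid is also a heuristic in microaggregation [5], but we know of no earlier limit theorem for its trajectory. The $R_t^2$ displacement of a local average is the mean-shift formula of Fukunaga and Hostetler [6], and Arias-Castro and Qiao [7] prove that several hill-climbing algorithms follow gradient lines. Those algorithms replace their neighborhood at each step, whereas ours accumulates its entire history.

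Our proofs adapt several known ideas. The energy below subtracts the distance-to-measure functional of Chazal et al. [8] from a moment of inertia, which Grinfeld et al. [9] use as a Lyapunov function for another barycentric process. We identify the limit by saturating an energy inequality, in the manner of Sandier and Serfaty [10]. The exact forgetting time comes from the moving-plane method of Alexandrov and Serrin [11].

## 3 Problem setup

**Multi-task data model.** Task $k\in[K]$ supplies $n$ independent samples
$$y=x^\top\theta_k+\varepsilon,\qquad x\sim\mathcal N(0,I_d),\quad \varepsilon\sim\mathcal N(0,\sigma^2),\quad x\perp\varepsilon.$$
The target dataset $D'$ contains $m$ further samples from task $k^\star$. Write $Y_k$ for the OLS estimate of task $k$ and $G_k=X_k^\top X_k$ for its Gram matrix. Write $c_0$ and $G_0$ for the same quantities computed from $D'$.

**Assumption 1 (Random Corpus).** The parameters $\theta_1,\theta_2,\dots$ are i.i.d. from a law $\pi$ with finite moment of order $d+2$. The quantities $d\ge1$, $m\ge d$, $n\ge d+1$, $\sigma>0$ and $k^\star$ are fixed, and $K\to\infty$.

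Unless stated otherwise, probabilities are conditional on $D'$ and $\theta_{k^\star}$.

**Iterated retrieval.** Starting from $S_0=\emptyset$, retrieve the nearest unused dataset and refit:
$$k_j=\arg\min_{k\notin S_{j-1}}\|Y_k-c_{j-1}\|,\qquad S_j=S_{j-1}\cup\{k_j\},$$
$$H_j=G_0+\sum_{k\in S_j}G_k,\qquad c_j=H_j^{-1}\Big(G_0c_0+\sum_{k\in S_j}G_kY_k\Big).$$
Thus $c_j$ is OLS on $D'$ and the first $j$ retrieved datasets, and $c_1$ is the estimator of [1]. The increments are
$$c_j-c_{j-1}=H_j^{-1}G_{k_j}(Y_{k_j}-c_{j-1}).\tag{1}$$
The **one-shot** estimator $c_t^{\rm os}$ instead pools $D'$ with the $t$ datasets nearest to $c_0$.

**Corpus geometry.** Let $\mu$ be the law of a generic $Y_k$ and $f$ its density. Define
$$\Gamma(y)=\mathbb E[G_k\mid Y_k=y],\qquad M=f\Gamma,\qquad v=M(c_0)^{-1}(\operatorname{div}M)(c_0),$$
where the divergence is taken row by row. If all Gram matrices were equal, $v$ would be $\nabla\log f(c_0)$. Balls $B(c,r)$ are closed, and $\omega_d$ is the volume of the unit ball.

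**Risk functional.** The prediction risk is $\mathcal R(\theta)=\sigma^2+\|\theta-\theta_{k^\star}\|^2$.

## 4 Theoretical analysis: under sublinear retrieval volume

Throughout this section, $t\to\infty$ and $t/K\to0$. The $t$ estimates nearest to $c_0$ then occupy a ball of radius asymptotic to
$$R_t=\Big(\frac{t}{\omega_dKf(c_0)}\Big)^{1/d}.$$

### 4.1 Shape and drift

The baseline is a matrix-weighted version of the classical mean-shift expansion.

**Proposition 1 (One-Shot Displacement).**
$$c_t^{\rm os}-c_0=\frac{R_t^2}{d+2}\,v+o_P(R_t^2)+O_P(R_t/\sqrt t).$$

This is always $o_P(R_t)$. Iteration changes its order.

**Theorem 1 (Maximal Drift).** *Under Assumption 1, the following hold.*

*(a) For every $\epsilon>0$, with probability tending to one, $\|c_t-c_0\|\le(1+\epsilon)R_t$ and*
$$\{k:\|Y_k-c_t\|\le(1-\epsilon)R_t\}\subseteq S_t\subseteq\{k:\|Y_k-c_t\|\le(1+\epsilon)R_t\}.$$

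*(b) If $t/K^{2/(d+2)}\to\infty$ and $v\ne0$, then*
$$\frac{c_t-c_0}{R_t}\xrightarrow{P}\frac{v}{\|v\|}.$$

*(c) If $t=O(K^{2/(d+2)})$, then for every unit vector $e$ and every $\epsilon>0$,*
$$\liminf_{K\to\infty}\ \mathbb P\Big(\Big\|\frac{c_t-c_0}{R_t}-e\Big\|<\epsilon\Big)>0.$$

In (b), the drift attains the maximum allowed by (a), with constant one in every dimension and for every magnitude of $v$. Part (c) shows that the threshold is sharp. Below it, sampling fluctuations can produce maximal drift even against $v$.

### 4.2 An energy inequality

The proof rests on a deterministic estimate. Let $r_j=\|Y_{k_{j+1}}-c_j\|$, and let $\rho_j$ be the distance from $c_j$ to its $(j+1)$th nearest corpus point, used or not. Every point at distance less than $r_j$ has been retrieved, so $r_j\le\rho_j$. Let $N_j$ index the $j$ points nearest to $c_j$, and set
$$F_j=\sum_{k\in N_j}Y_k-\sum_{k\in S_j}Y_k.$$

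**Lemma 1 (Energy Inequality).** *For every realization,*
$$\sum_{j=0}^{t-1}(\rho_j^2-r_j^2)\le2\sum_{j=1}^t\langle F_j,c_j-c_{j-1}\rangle.$$

**Proof sketch of Theorem 1.** Locally the corpus is nearly uniform, so $F_j$ is small and Lemma 1 forces the retrieved set to be nearly round. A nonzero $v$ prevents exact roundness, which gives a lower bound on $\rho_j^2-r_j^2$. The right side can match this lower bound only if the center moves along $v$ as fast as the radius grows. Both sides are proportional to $\|v\|$, so its magnitude cancels.

## 5 Theoretical analysis: under linear retrieval volume

Now let $t=\lfloor\alpha K\rfloor$ with $\alpha\in(0,1)$ fixed. We say that $S_t$ **fills** a set $A$ if
$$|S_t\,\triangle\,\{k\le K:Y_k\in A\}|=o_P(K)\quad\text{and}\quad\max_{k\in S_t}\operatorname{dist}(Y_k,A)=o_P(1).$$
One-shot retrieval fills the ball of mass $\alpha$ centered at $c_0$. That ball determines $c_0$ for every $\alpha<1$.

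### 5.1 Forgetting for general task distributions

**Theorem 2 (Finite-Time Forgetting).** *Under Assumption 1, there are balls $B_\alpha^*$, defined for $\alpha$ near one and depending only on $(\pi,n,\sigma)$, with the following property. For every query there is $\alpha_f<1$ such that, for each $\alpha\in[\alpha_f,1)$, the set $S_t$ fills $B_\alpha^*$ and $c_t$ converges in probability to its center.*

**Proof sketch.** The limiting retrieved region is a union of balls. In the tail of $\mu$, their radius grows faster than their center can move, so one ball eventually contains the whole history. Only one large ball of each mass has its own center as its pooled fit.

### 5.2 The exact forgetting time for Gaussian tasks

Let $B_\alpha$ be the ball of $\mu$-mass $\alpha$ centered at the origin, and put
$$\alpha^\star=\mu\big(B(0,\|c_0\|)\big).$$

**Theorem 3 (Exact Forgetting Time).** *Suppose $\pi=\mathcal N(0,\tau^2I_d)$ and $0<\|c_0\|^2<2n\tau^2$.*

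*(a) If $\alpha<\alpha^\star$, then $c_t$ is within $o_P(1)$ of the segment $[0,c_0]$, and*
$$1/\|c_t\|=O_P(1),\qquad \max_{k\in S_t}\|Y_k\|\le\|c_0\|+o_P(1).$$

*(b) If $\alpha\ge\alpha^\star$, then $S_t$ fills $B_\alpha$ and $c_t\xrightarrow{P}0$.*

In the limit, the process retrieves everything more typical than the query before anything less typical. This includes datasets on the opposite side of the origin. From then on, all queries follow the same trajectory.

**Proof sketch.** Reflections through hyperplanes containing the origin keep the center on the ray through $c_0$. Reflections perpendicular to that ray keep the retrieved region inside $B(0,\|c_0\|)$ until the center reaches zero. A final reflection shows that the region is then the entire ball.

### 5.3 Separation between one-shot and iterated retrieval

**Corollary 1 (Risk and Retrieval Failure).** *Let $\pi=\mathcal N(0,\tau^2I_d)$.*

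*(a) If $K^{2/(d+2)}\ll t\ll K$ and $c_0\neq0$, then $\mathcal R(c_t^{\rm os})=\mathcal R(c_0)+O_P(R_t^2)$, whereas*
$$\mathcal R(c_t)=\mathcal R(c_0)-2R_t\frac{\langle c_0,c_0-\theta_{k^\star}\rangle}{\|c_0\|}+o_P(R_t).$$
*The inner product has positive posterior mean given $D'$.*

*(b) Under the conditions of Theorem 3(b), $\mathcal R(c_t)\xrightarrow{P}\sigma^2+\|\theta_{k^\star}\|^2$, the limiting risk of full-corpus training.*

*(c) Let $m=n$, and average also over $D'$ and $\theta_{k^\star}$. Then $\alpha^\star$ is uniform on $(0,1)$, and for every $\alpha\in(0,1)$,*
$$\liminf_{K\to\infty}\mathbb P(k^\star\notin S_{\lfloor\alpha K\rfloor})\ge\frac{1-\alpha}{2}-\mathbb P(\|c_0\|^2\ge2n\tau^2).$$
*As $n\to\infty$, the last term tends to zero. So does the limiting failure probability of one-shot retrieval with the same budget.*

Early drift therefore acts as useful shrinkage, while late drift erases the target information. With large datasets and a budget of 10% of the corpus, iteration misses the correct dataset with limiting probability at least 45%.

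## 6 Conclusion

Feeding the fine-tuned model back into the retriever changes both the order of the displacement and the set of datasets retrieved. An arbitrarily weak gradient produces the largest possible drift, and the query's influence ends before the corpus does. The resulting retrieval failures persist even as every task estimate becomes accurate.

## 7 Limitations

The dimension is fixed, and we give neither convergence rates in $K$ nor simulations. Fine-tuning is represented by pooled OLS, as in [1]. The exact forgetting time requires a Gaussian task law and $\|c_0\|^2<2n\tau^2$, although Theorems 1 and 2 need neither. We do not identify the limiting drift distribution in Theorem 1(c), or prove that the limiting trajectory is unique before the forgetting time.

## References

[1] B. Lad and Y. Hao. Retrieval-guided fine-tuning as noisy estimation: Risk bounds and architectural analysis. arXiv:2609.14485, 2026.

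[2] M. Mitra, A. Singhal and C. Buckley. Improving automatic query expansion. *SIGIR*, 1998.

[3] T. McIntosh and J. R. Curran. Reducing semantic drift with bagging and distributional similarity. *ACL-IJCNLP*, 2009.

[4] M. Komachi, T. Kudo, M. Shimbo and Y. Matsumoto. Graph-based analysis of semantic drift in Espresso-like bootstrapping algorithms. *EMNLP*, 2008.

[5] M. Laszlo and S. Mukherjee. Minimum spanning tree partitioning algorithm for microaggregation. *IEEE Trans. Knowl. Data Eng.*, 2005.

[6] K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inf. Theory*, 1975.

[7] E. Arias-Castro and W. Qiao. Clustering by hill-climbing: Consistency results. arXiv:2202.09023, 2022.

[8] F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 2011.

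[9] M. Grinfeld, S. Volkov and A. R. Wade. Convergence in a multidimensional randomized Keynesian beauty contest. *Adv. Appl. Probab.*, 2015.

[10] E. Sandier and S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.*, 2004.

[11] J. Serrin. A symmetry problem in potential theory. *Arch. Ration. Mech. Anal.*, 1971.

[12] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Technical preliminaries

**Theorem A.1 (VC Maximal Inequality; [12], Theorems 2.6.7 and 2.14.1).** *Let $Z_1,\dots,Z_K$ be i.i.d., and let $\mathcal G$ be a measurable VC-subgraph class with envelope $\bar g$. For a constant $C$ depending only on its VC index,*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{k}\big(g(Z_k)-\mathbb Eg(Z_k)\big)\Big|\le C\sqrt{K\,\mathbb E\bar g(Z_1)^2}.$$

**Lemma A.1 (Corpus Law).** *The functions $f$ and $M$ are $C^1$, and*
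$$0<f(y)\le C(1+\|y\|)^{-d-2},\qquad 0\prec\Gamma(y)\preceq(n+1)I,\qquad \sup_y\mathbb E[\|G_k\|^2\mid Y_k=y]<\infty.$$
*If $\pi=\mathcal N(0,\tau^2I)$, then*
$$M(y)=a(\|y\|)I-h(\|y\|)yy^\top,\qquad 0\le h\le\frac{a}{4n\tau^2}.\tag{2}$$
*In that case $b(s)=a(s)-s^2h(s)$ is positive and strictly decreasing, and $v$ is a negative multiple of $c_0$ whenever $c_0\ne0$.*

*Proof.* Drop the task index and put $\xi=Y-\theta$. The pair $(G,\xi)$ is independent of $\theta$. Since $\xi\mid G\sim\mathcal N(0,\sigma^2G^{-1})$, its density is proportional to
$$(\det G)^{(n-d)/2}\exp\big(-\tfrac12\operatorname{Tr}[G(I+\xi\xi^\top/\sigma^2)]\big).$$
Hence $\xi$ has density $p(\xi)\propto(1+\|\xi\|^2/\sigma^2)^{-(n+1)/2}$. Given $\xi$, the matrix $G$ is Wishart with $n+1$ degrees of freedom and scale $(I+\xi\xi^\top/\sigma^2)^{-1}\preceq I$. This gives the bounds on $G$, together with
$$f=\pi*p,\qquad M=\pi*M_0,\qquad M_0(\xi)=(n+1)p(\xi)I+\nabla p(\xi)\,\xi^\top.$$
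Both kernels have bounded continuous derivatives. The tail bound follows by splitting $\pi*p$ according to whether $\|\theta\|\le\|y\|/2$ and applying Markov's inequality.

For the Gaussian case, write $\phi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. We have $p=\mathbb E\phi_{SI}$ with $S=\sigma^2/\chi^2_{n-d+1}$, so
$$M_0(\xi)=\mathbb E\big[\phi_{SI}(\xi)\big((n+1)I-\xi\xi^\top/S\big)\big].$$
Given $S$ and $Y=y$, the error $\xi$ is $\mathcal N(\beta y,\beta\tau^2I)$ with $\beta=S/(S+\tau^2)$. Therefore
$$M(y)=\mathbb E\Big[\phi_{(S+\tau^2)I}(y)\Big((n+\beta)I-\frac{\beta(1-\beta)}{\tau^2}yy^\top\Big)\Big],$$
which proves (2).

Conditioning instead on $G$ gives $M(y)=\mathbb E[G\phi_\Sigma(y)]$ with $\Sigma=\tau^2I+\sigma^2G^{-1}$. Thus $b(s)=\mathbb E[G_{11}\phi_\Sigma(se_1)]$ is positive and strictly decreasing. Finally, $\operatorname{div}M(y)$ is parallel to $y$ by (2). Since $G$ and $\Sigma$ commute,
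$$y^\top\operatorname{div}M(y)=-\mathbb E[y^\top G\Sigma^{-1}y\,\phi_\Sigma(y)]<0\qquad(y\ne0).$$
Together with $M(y)y=b(\|y\|)y$, this gives the claim about $v$. ∎

**Reduction to an i.i.d. corpus.** Conditioning on $(D',\theta_{k^\star})$ changes only the law of the pair $(G_{k^\star},Y_{k^\star})$. Its conditional and generic laws have positive densities, neither depending on $K$. A sequence of events therefore has vanishing probability under one corpus law exactly when it does under the other. In proving the theorems, we take all pairs to be i.i.d.

**A martingale.** Reveal all the $Y_k$ at the outset, and reveal $G_k$ only when $k$ is retrieved. Then $k_j$ is predictable, so
$$\Delta_j=G_{k_j}-\Gamma(Y_{k_j})$$
are martingale differences with bounded conditional second moments. By Doob's inequality, their partial sums up to time $t$, with any bounded predictable multipliers, are uniformly $O_P(\sqrt t)$. Applying Doob's inequality on dyadic blocks also gives
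$$\sup_j\ j^{-2/3}\Big\|\sum_{l\le j}\Delta_l\Big\|=O_P(1).\tag{3}$$

## B Proofs for Section 4 (sublinear regime)

### B.1 Proof of Lemma 1

Define
$$E_j(c)=\sum_{k\in S_j}\|Y_k-c\|^2-\min_{|T|=j}\sum_{k\in T}\|Y_k-c\|^2\ge0.$$
Adding one point at a fixed center gives
$$E_j(c_{j-1})=E_{j-1}(c_{j-1})+r_{j-1}^2-\rho_{j-1}^2.$$
With $T=N_j$ fixed, the difference of the two sums is affine in $c$, with gradient $2F_j$. Hence
$$E_j(c_{j-1})\ge E_j(c_j)-2\langle F_j,c_j-c_{j-1}\rangle.$$
Combine the last two displays and sum over $j$, using $E_0=0$ and $E_t\ge0$. ∎

### B.2 Auxiliary lemmas

Write $R=R_t$ and rescale:
$$Z_k=\frac{Y_k-c_0}{R},\qquad z_j=\frac{c_j-c_0}{R},\qquad u_j=(j/t)^{1/d}.$$
For the rest of Appendix B, $r_j$, $\rho_j$ and $F_j$ are measured in units of $R$. Put
$$\Gamma_0=\Gamma(c_0),\qquad\gamma=\lambda_{\min}(\Gamma_0),\qquad C_0=6d^2(n+1)/\gamma,\qquad L=C_0+4.$$

Let $\lambda$ be $K$ times the density of $Z_k$. In our model, $\omega_d\lambda(z)/t=f(c_0+Rz)/f(c_0)$. For Theorem 1(c), the two lemmas below also allow the common density of the $Y_k$ to vary with $K$, with the law of $G_k$ given $Y_k$ unchanged.

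If $\lambda=O(t)$ on $B(0,L)$, Theorem A.1 gives, for each fixed polynomial $\varphi$,
$$\sum_{Z_k\in A}\varphi(Z_k)=\int_A\varphi\lambda+O_P(\sqrt t).\tag{4}$$
This is uniform over open or closed balls $A\subseteq B(0,L)$ and differences of two such balls. All error terms below are uniform in the step indices.

**Lemma B.1 (Path Length).** *Let $t\to\infty$. Suppose that $t/2\le\omega_d\lambda(z)\le2t$ and $\Gamma(c_0+Rz)\succeq\gamma I/2$ on $B(0,L)$. Then, for $0\le i\le j\le t$,*
$$\sum_{i<l\le j}\|z_l-z_{l-1}\|\le C_0(u_j-u_i)+o_P(1).$$

*Proof.* Consider the steps up to and including the first exit from $B(0,C_0+1)$. By (4),
$$r_{l-1}\le\rho_{l-1}\le2u_l+O_P(t^{-1/(2d)}).$$
With probability tending to one, the points retrieved in these steps thus lie in $B(0,L)$. Then (3) gives $H_l\succeq\gamma lI/3$ for $l\ge\log t$.

By (1) and $H_l\succeq G_0$, the first $\log t$ steps have total length $O_P(t^{-1/(2d)}\log t)$. The later steps satisfy
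$$\|z_l-z_{l-1}\|\le\frac{3\operatorname{Tr}G_{k_l}}{\gamma l}\big(2u_l+O_P(t^{-1/(2d)})\big).$$
The error terms again sum to $O_P(t^{-1/(2d)}\log t)$. In the main term, replace $\operatorname{Tr}G_{k_l}$ by its conditional mean, which is at most $d(n+1)$. The resulting martingale error has variance $O(\sum_{l\le t}u_l^2/l^2)=o(1)$.

Since $\sum_{i<l\le j}u_l/l\le d(u_j-u_i)$, the claimed bound holds through the exit step. Taking $i=0$ shows that, with probability tending to one, no exit occurs. ∎

**Lemma B.2 (Local Dynamics).** *Let $t\to\infty$ and $\eta\to0$. Suppose that, uniformly on $B(0,L)$,*
$$\frac{\omega_d\lambda(z)}{t}=1+\eta\langle g,z\rangle+o(\eta),\qquad\Gamma(c_0+Rz)=\Gamma_0+\eta\Lambda(z)+o(\eta),$$
*where $g$ is a fixed vector and $\Lambda$ is a fixed linear matrix-valued map. Put $w=g+\Gamma_0^{-1}\sum_{i=1}^d\Lambda(e_i)e_i$. Then the conclusions of Theorem 1(a) hold. If also $\eta\sqrt t\to\infty$ and $w\ne0$, then $z_t\xrightarrow{P}w/\|w\|$.*

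*Proof.* **Step 1: First moments.** By (4), $\rho_j=u_j+o_P(1)$. Also, for balls inside $B(0,L)$,
$$\sum_{Z_k\in B(z,\rho)}(Z_k-z)=t\eta\frac{\rho^{d+2}}{d+2}\,g+o(t\eta)+O_P(\sqrt t).\tag{5}$$
The normal equations are $\sum_{S_j}G_k(Z_k-z_j)=G_0z_j$. Both $\sum_{l\le j}\Delta_l$ and $\sum_{l\le j}\Delta_lZ_{k_l}$ are $O_P(\sqrt t)$, so we may replace $G_k$ by $\Gamma(Y_k)$ at that cost. This yields
$$\sum_{k\in S_j}(Z_k-z_j)=-\eta\Gamma_0^{-1}\sum_{k\in S_j}\Lambda(Z_k)(Z_k-z_j)+o_P(t\eta)+O_P(\sqrt t).\tag{6}$$
Applying (5) to $B(z_j,\rho_j)$ and subtracting (6) shows that $F_j=o_P(t)$.

**Step 2: Roundness.** Lemmas 1 and B.1 now give $\sum_{j<t}(\rho_j^2-r_j^2)=o_P(t)$. For fixed $\epsilon>0$, every window of $\epsilon t$ steps therefore contains an index $i$ with $r_i=u_i+o_P(1)$.

Retrieved points stay retrieved, so $r_j\ge r_i-\|z_j-z_i\|$ for $i\le j$. Apply this to the window preceding $j$, use Lemma B.1, and let $\epsilon\downarrow0$. For $j\le\epsilon t$, use $0\le r_j\le\rho_j$ instead. We obtain
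$$r_j=u_j+o_P(1).\tag{7}$$

Thus $S_j$ agrees with the points in $B(z_j,u_j)$ up to $o_P(t)$ indices. Since $S_i\subseteq S_j$ for $i\le j$, (4) shows that $B(z_i,u_i)\setminus B(z_j,u_j)$ has volume $o_P(1)$. It follows that
$$\|z_j-z_i\|\le u_j-u_i+o_P(1).\tag{8}$$
Indeed, if $u_i\ge\epsilon$, a violation by a fixed amount would leave an uncovered cap with volume bounded below. Lemma B.1 handles smaller $i$ as $\epsilon\downarrow0$.

The point retrieved at step $i+1\le j$ lies within $r_i+\|z_i-z_j\|$ of $z_j$. Hence
$$\max_{k\in S_j}\|Z_k-z_j\|\le u_j+o_P(1).\tag{9}$$
Equations (7)–(9) prove the first assertion.

**Step 3: The right side of the energy inequality.** Assume now that $\eta\sqrt t\to\infty$ and $w\neq0$, and put $e=w/\|w\|$. Roundness and (4) give
$$\sum_{k\in S_j}\Lambda(Z_k)(Z_k-z_j)=t\frac{u_j^{d+2}}{d+2}\sum_i\Lambda(e_i)e_i+o_P(t).$$
Combining this with (5) and (6),
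$$F_j=t\eta\frac{u_j^{d+2}}{d+2}\,w+o_P(t\eta).\tag{10}$$

**Step 4: The left side.** Write $F_j=\sum_{N_j}(Z_k-z_j)-\sum_{S_j}(Z_k-z_j)$. Both index sets contain every point at distance less than $r_j$ from $z_j$. Cancel those points. By (4), each sum retains
$$(1+o(1))\,t(\rho_j^d-r_j^d)+O_P(\sqrt t)$$
terms. The remaining terms from $N_j$ sum to $o_P(t\eta)$, by (5) at the two radii and (7). Each remaining term from $S_j$ is bounded by (9). Therefore
$$\|F_j\|\le(u_j+o_P(1))\,t(\rho_j^d-r_j^d)+o_P(t\eta).$$
For $u_j\ge\epsilon$ we have $\rho_j^d-r_j^d=(\tfrac d2u_j^{d-2}+o_P(1))(\rho_j^2-r_j^2)$. Comparison with (10) gives
$$\rho_j^2-r_j^2\ge\eta\Big(\frac{2\|w\|u_j^3}{d(d+2)}-o_P(1)\Big).\tag{11}$$

**Step 5: Saturation.** Insert (10) and (11) into Lemma 1, dropping the nonnegative terms with $u_j<\epsilon$ on the left. Lemma B.1 bounds the accumulated error from (10) by $o_P(t\eta)$. Since $t^{-1}\sum_ju_j^3\to d/(d+3)$, letting $\epsilon\downarrow0$ gives
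$$\sum_{j=1}^tu_j^{d+2}\langle e,z_j-z_{j-1}\rangle\ge\frac1{d+3}-o_P(1).$$
By (8), the linearly interpolated paths $u_j\mapsto z_j$ are tight, and each limit $z$ is 1-Lipschitz with $z(0)=0$. Summation by parts passes the inequality to the limit:
$$\int_0^1u^{d+2}\big(1-\langle e,z'(u)\rangle\big)\,du\le0.$$
The integrand is nonnegative, so $z'=e$ almost everywhere. Thus $z_t\xrightarrow{P}e$. ∎

### B.3 Proofs of Proposition 1 and Theorem 1

Take $\eta=R$, $g=\nabla\log f(c_0)$ and $\Lambda=D\Gamma(c_0)$. Then $w=v$ by the product rule.

For one-shot retrieval, the selected set depends only on the $Y_k$, and its rescaled radius is $1+o_P(1)$. By (4) and conditional independence of the Gram matrices, sums over this set satisfy
$$\sum G_k=t\Gamma_0+o_P(t),\qquad\sum G_kZ_k=\frac{tR}{d+2}\Gamma_0v+o_P(tR)+O_P(\sqrt t).$$
The normal equations give Proposition 1.

Parts (a) and (b) of Theorem 1 follow from Lemma B.2, because $R\sqrt t\to\infty$ exactly when $t/K^{2/(d+2)}\to\infty$.

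For (c), we have $R=O(t^{-1/2})$. Suppose that $p_K=\mathbb P(\|z_t-e\|<\epsilon)\to0$ along a subsequence. Choose $\kappa\to\infty$ so slowly that $\eta=\kappa/\sqrt t\to0$ and $p_K\exp(C\kappa^2)\to0$ for every $C$. Multiply the density of each $Z_k$ by
$$1+\eta\langle e,z\rangle\mathbf 1\{\|z\|\le L\}$$
and normalize. The normalizing constant is $1+O(\eta t/K)$, and $R=o(\eta)$. Lemma B.2 therefore applies with $g=e$ and $\Lambda=0$, so the tilted probability of $\{\|z_t-e\|<\epsilon\}$ tends to one.

However, the likelihood ratio of the whole corpus has second moment
$$(1+O(\eta^2t/K))^K\le\exp(C\kappa^2).$$
By Cauchy–Schwarz, the same tilted probability is at most $(p_K\exp(C\kappa^2))^{1/2}\to0$. This is a contradiction. ∎

## C Proofs for Section 5 (linear regime)

### C.1 Fluid limits

We return to the original units. A **fluid path** consists of a continuous $c:[0,1)\to\mathbb R^d$ with $c(0)=c_0$ and an upper semicontinuous $r:[0,1)\to[0,\infty)$. With the compact sets
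$$A_\alpha=\bigcup_{s\le\alpha}B(c(s),r(s)),$$
it must satisfy three conditions:

- **(F1)** $\mu(A_\alpha)=\alpha$. In particular, $r(0)=0$.
- **(F2)** $\int_{A_\alpha}M(y)(y-c(\alpha))\,dy=0$.
- **(F3)** $\|c\|\le L_1$, and $\|c(\beta)-c(\alpha)\|\le C_\epsilon\int_\alpha^\beta r(s)\,ds$ for $0<\epsilon\le\alpha\le\beta<1$.

The constants $L_1$ and $C_\epsilon$ may depend on the model and the query, but not on the path.

**Lemma C.1 (Fluid Limit).** *Every sequence of corpus sizes has a subsequence along which, almost surely, the trajectories are relatively compact and every limit point is a fluid path. Here convergence means that $c_{\lfloor\alpha K\rfloor}\to c(\alpha)$ locally uniformly and that $S_{\lfloor\alpha K\rfloor}$ fills $A_\alpha$, with pathwise errors.*

*Proof.* **Step 1: Compactness.** By the strong law, the measures $K^{-1}\sum\delta_{Y_k}$ and $K^{-1}\sum G_k\delta_{Y_k}$ converge weakly to $\mu$ and $M(y)\,dy$. The values $\|G_k\|(1+\|Y_k\|)$ are uniformly integrable under the empirical laws.

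Since $\lambda_{\min}(G_k)>0$ almost surely, every sum of at least $\epsilon K$ Gram matrices eventually dominates $\gamma_\epsilon KI$, for a deterministic $\gamma_\epsilon>0$. This bounds $c_j$ for $j\ge\epsilon K$. For small fixed $\epsilon$, Lemma B.1 applies with $t=\lfloor\epsilon K\rfloor$ and gives
$$\|c_j-c_0\|\le C(j/K)^{1/d}+o_P(1)\qquad(j\le\epsilon K).$$
Thus all centers are bounded, and so are the radii $r_j$ for $j\le\beta K$ whenever $\beta<1$. By (1) and the martingale bound,
$$\|c_j-c_i\|\le\frac{C_\epsilon}{K}\sum_{i\le l<j}r_l+o_P(1)\qquad(\epsilon K\le i\le j\le\beta K).$$

Pass to a subsequence on which these errors vanish almost surely for rational $\epsilon$ and $\beta$. By Arzelà–Ascoli and compactness of closed sets, any further subsequence has one along which the centers converge and the sets $\{(j/K,r_j)\}$ have a Kuratowski limit. Let $r(\alpha)$ be the largest point in the fiber of that limit over $\alpha$. Then $r$ is upper semicontinuous, and reverse Fatou gives (F3).

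**Step 2: The retrieved region.** The points retrieved by time $\alpha K$ eventually lie in every neighborhood of $A_\alpha$, so $\mu(A_\alpha)\ge\alpha$.

Let $U_\alpha$ be the corresponding union of open balls. For any $\beta>\alpha$, each compact subset of $U_\alpha$ is eventually covered by open balls with centers $c_j$ and radii $r_j$, where $j\le\beta K$. All corpus points in it are then retrieved by time $\beta K$. Hence $\mu(U_\alpha)\le\alpha$.

We claim that $A_\alpha\setminus U_\alpha$ is null. Each of its points either lies on the boundary of an open ball inside $U_\alpha$, or equals $c(s)$ with $r(s)=0$. Points of the first kind are not Lebesgue density points of $A_\alpha\setminus U_\alpha$, so they form a null set. Points of the second kind have zero one-dimensional Hausdorff measure by (F3).

This proves (F1), the filling assertion, and $\mu(\partial A_\alpha)=0$. Dividing the normal equations by $K$ and using weak convergence and uniform integrability gives (F2). ∎

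By the subsequence criterion for convergence in probability, it suffices to prove the conclusions of Theorems 2 and 3 for every fluid path.

### C.2 Proof of Theorem 2

**Step 1: The region becomes a ball.** Let $\varrho(x,\alpha)$ be the radius of the ball of mass $\alpha$ centered at $x$. It is 1-Lipschitz in $x$. It tends to infinity as $\alpha\to1$, uniformly over $\|x\|\le L_1$. For such $x$ and large $\varrho$, Lemma A.1 gives
$$\partial_\alpha\varrho=\Big(\int_{\partial B(x,\varrho)}f\Big)^{-1}\ge\varrho^3/C.$$

Put $\rho(\alpha)=\varrho(c(\alpha),\alpha)$. By (F1), $r\le\rho$, so (F3) gives $\|c'\|\le C\rho$ almost everywhere on $[1/2,1)$. Consequently, beyond some $\alpha_1<1$ independent of the path,
$$\rho'\ge\rho^3/C-\|c'\|\ge\|c'\|\quad\text{almost everywhere}.$$
The balls $B(c(\alpha),\rho(\alpha))$ are therefore nested for $\alpha\ge\alpha_1$.

The set $A_{\alpha_1}$ is bounded independently of the path, so these balls contain it from some $\alpha_f<1$ onward. They then contain $A_\alpha$. Since $A_\alpha$ is closed and has the same mass, $A_\alpha=B(c(\alpha),\rho(\alpha))$.

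**Step 2: The ball is unique.** Call a ball $B$ with center $x$ *balanced* if $\int_BM(y)(y-x)\,dy=0$. Every ball of mass at least $1/2$ satisfies $\int_BM\succeq\gamma_*I$ for a fixed $\gamma_*>0$. Since $\int\|M(y)y\|\,dy<\infty$, the centers of such balanced balls lie in a fixed bounded set. These bounds do not involve the query.

Let $B$ and $B'$ be balanced balls of mass $\alpha$, with centers $x$ and $x'$. Put $D=\|x-x'\|$, and let $\rho$ be the radius of $B$. The radii differ by at most $D$, so $B\triangle B'$ lies in a shell of width $4D$ around $\partial B$. For large $\rho$, Lemma A.1 gives
$$\gamma_*D\le\Big\|\int_BM(y)(y-x')\,dy-\int_{B'}M(y)(y-x')\,dy\Big\|\le CD\rho^{-2}.$$
Hence $D=0$ when $\alpha$ is near one. By Step 1 and (F2), a balanced ball exists for such $\alpha$. Call it $B_\alpha^*$, and increase $\alpha_f$ if necessary. ∎

### C.3 Proof of Theorem 3

Fix a fluid path, and choose $\bar\rho>\|c_0\|$ with $\bar\rho^2<2n\tau^2$. We use one elementary observation. If the centers of a union of balls lie in a closed half-space, then reflection in its boundary maps the part of the union outside the half-space into the union.

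**Step 1: A radial barrier.** *Let $\alpha>0$ and $x=c(\alpha)\ne0$. Then $A_\alpha$ is not, even up to a null set, a union of balls centered in $\{y:\langle x,y-x\rangle\le0\}$.*

By (2), $M(y)y=b(\|y\|)y$ and $M(y)\succeq b(\|y\|)I$. Taking the inner product of (F2) with $x$ therefore gives
$$\int_{A_\alpha}b(\|y\|)\langle x,y-x\rangle\,dy\ge0.$$
Suppose $A_\alpha$ were such a union. Reflection in $\{\langle x,y-x\rangle=0\}$ maps the part where the integrand is positive into the union. It reverses the inner product and strictly decreases $\|y\|$. Since $b$ is positive and strictly decreasing, and $A_\alpha$ has positive volume, the integral would be negative.

**Step 2: Rigidity under reflection.** *Let $\alpha>0$ and $A_\alpha\subseteq B(0,\bar\rho)$. Suppose that a unit vector $\nu$ satisfies $\langle\nu,c(\alpha)\rangle=0$ and $\langle\nu,c(s)\rangle<0$ for all $s<\alpha$. Then $A_\alpha=B(c(\alpha),r(\alpha))$ up to a null set.*

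Put $x=c(\alpha)$. By (2) and (F2),
$$\int_{A_\alpha}\langle\nu,y\rangle\big[a(\|y\|)-h(\|y\|)\langle y,y-x\rangle\big]\,dy=0.$$
The bracket is invariant under reflection in $\nu^\perp$. It is positive, because $\langle y,y-x\rangle\le2\bar\rho^2<4n\tau^2$. Reflection maps the positive side of $A_\alpha$ into its negative side. The integral can therefore vanish only if $A_\alpha$ is symmetric up to a null set.

Let $A'\subseteq A_\alpha$ be the support of Lebesgue measure restricted to $A_\alpha$. It is compact and symmetric, and it contains each constituent ball of positive radius. By symmetry, we can choose $y\in A'$ farthest from $x$ with $\langle\nu,y\rangle\ge0$.

If $\|y-x\|>r(\alpha)$, then $y\in B(c(s),r(s))$ for some $s<\alpha$, and $y$ is the point of that ball farthest from $x$. Thus $y-x$ is a positive multiple of $c(s)-x$. This gives $\langle\nu,y\rangle<0$, a contradiction. Hence $A'\subseteq B(x,r(\alpha))$, which proves the claim.

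**Step 3: Confinement.** Let $T$ be the first zero of $c$, with $T=1$ if there is none. *If $\alpha<T$ and $A_\alpha\subseteq B(0,\bar\rho)$, then $c([0,\alpha])$ lies on the ray through $c_0$, and $A_\alpha\subseteq B(0,\|c_0\|)$.*

The first assertion is immediate for $d=1$. For $d\ge2$, suppose it fails. Then the angle between $c(s)$ and $c_0$ first reaches some value $\psi\in(0,\pi/2)$ at a time $s\in(0,\alpha]$. All earlier centers lie in the interior of the convex cone of half-angle $\psi$ about $c_0$. Apply Step 2 with the outward normal to this cone at $c(s)$. Up to a null set, $A_s$ is then a ball centered at $c(s)\ne0$, contradicting Step 1.

Next, let $s$ maximize the upper semicontinuous function $\|c\|+r$ on $[0,\alpha]$. If the maximum exceeds $\|c_0\|$, then $s>0$. All centers lie on one ray, so any earlier ball centered farther from the origin is contained in $B(c(s),r(s))$. Discarding those balls expresses $A_s$ as a union forbidden by Step 1. Thus $\|c\|+r\le\|c_0\|$ on $[0,\alpha]$.

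**Step 4: Removing the hypothesis.** Let $T'$ be the supremum of the $\alpha<T$ for which $A_\alpha\subseteq B(0,\|c_0\|)$. Suppose $T'<T$.

As $\alpha\downarrow T'$, all centers up to time $\alpha$ have norm at most $\|c_0\|+o(1)$, by continuity. By (F1),
$$\mu\big(A_\alpha\setminus B(0,\|c_0\|)\big)\le\alpha-T'.$$
A ball with such a center that reaches norm $\bar\rho$ has mass bounded below outside $B(0,\|c_0\|)$, because $f$ is continuous and positive. Hence $A_\alpha\subseteq B(0,\bar\rho)$ for some $\alpha\in(T',T)$. Step 3 then contradicts the definition of $T'$.

The conclusions of Step 3 therefore hold for every $\alpha<T$. In particular, $T\le\alpha^\star<1$ and $c(T)=0$.

**Step 5: Identifying the time.** By (F1), $A_T$ has no mass outside $B(0,\|c_0\|)$. Thus $r(T)\le\|c_0\|$ and $A_T\subseteq B(0,\|c_0\|)$. Step 2, with $\nu=-c_0/\|c_0\|$, gives $A_T=B(0,r(T))$ up to a null set.

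As $\alpha\downarrow0$, the sets $A_\alpha\subseteq A_T$ have positive mass and shrink to $c_0$. Hence $r(T)\ge\|c_0\|$. We conclude that $A_T=B(0,\|c_0\|)$ and $T=\alpha^\star$. This proves part (a).

For $\alpha>T$, the region $A_\alpha$ is the union of the balls indexed by $[T,\alpha]$. If $c$ were nonzero somewhere on this interval, Step 1 would fail at a time maximizing $\|c\|$ there. Thus $c(\alpha)=0$ and $A_\alpha=B_\alpha$ for all $\alpha\ge\alpha^\star$, which proves part (b). ∎

### C.4 Proof of Corollary 1

For (a), Lemma A.1 gives $v/\|v\|=-c_0/\|c_0\|$. Substitute Proposition 1 and Theorem 1(b) into the quadratic risk. The Gaussian posterior formula gives
$$\mathbb E[\langle c_0,c_0-\theta_{k^\star}\rangle\mid D']=c_0^\top(I+\tau^2G_0/\sigma^2)^{-1}c_0>0.$$

For (b), apply Theorem 3(b). By the law of large numbers, the full-corpus estimator also converges to $n^{-1}\mathbb E[G_kY_k]=0$.

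For (c), when $m=n$ the pair $(c_0,Y_{k^\star})$ is exchangeable, has a joint density, and has marginals $\mu$. Hence $\alpha^\star$ is uniform. Exchangeability also gives
$$\mathbb P\big(\|Y_{k^\star}\|>\|c_0\|,\ Y_{k^\star}\notin B_\alpha\big)=\tfrac12\,\mathbb P\big(\{c_0,Y_{k^\star}\}\not\subseteq B_\alpha\big)\ge\frac{1-\alpha}{2}.$$
Intersect this event with $\{\|c_0\|^2<2n\tau^2\}$. By Theorem 3 and dominated convergence, the probability that the intersection occurs and $k^\star\in S_t$ tends to zero. This proves the lower bound.

The limit superior of the one-shot failure probability is at most
$$\mathbb P\big(\mu(B(c_0,\|Y_{k^\star}-c_0\|))\ge\alpha\big).$$
As $n\to\infty$, both $c_0$ and $Y_{k^\star}$ converge in probability to $\theta_{k^\star}$, while $f$ stays below the maximum of the prior density. This probability therefore tends to zero, as does $\mathbb P(\|c_0\|^2\ge2n\tau^2)$. ∎
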